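# On the rate of estimation of independent components under a positive Weibull noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the independent component analysis model $X=A\beta+\varepsilon$ when the sources and the noise have Weibull laws of shape less than one. Debavelaere, Durrleman and Allassonnière introduced it as an application of stochastic approximation. We ask how accurately the columns of $A$ can be estimated from $n$ observations. For any number of sources and any $A$ in general position, we determine the local Hellinger distance of the model. It follows that the direction of the $j$-th column has minimax rate $n^{-1/k_j}$, where $k_j\in(0,2]$ is read off the subspaces spanned by the columns of $[A\,|\,I]$. Despite the noise, $k_j$ is arbitrarily small for small shapes. The rate is exact up to constants for all shapes outside finitely many lines, and up to a factor $n^{o(1)}$ on these lines. The likelihood can be infinite, but the maximizer of the Gaussian smoothed likelihood targeted by the SAEM algorithm attains the optimal rate if the smoothing variance decreases suitably. With a fixed variance and at least two sources, it is inconsistent.

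**MSC 2020 subject classifications:** Primary 62H25, 62F12; secondary 62C20.

**Keywords and phrases:** Independent component analysis, non-regular model, minimax rate, smoothed likelihood.

## 1. Introduction

Many signals are modelled as linear mixtures of independent sources, and Independent Component Analysis (ICA) seeks the directions along which these sources act. The usual rate for this task is $n^{-1/2}$. It is attained with unknown source densities in [15], efficiently in [4], and with the optimal dependence on the dimension in [2]. Methods allowing a Gaussian noise are given for instance in [1, 19].

In [8, Section 6], Debavelaere, Durrleman and Allassonnière consider a noisy ICA model whose sources and noise are positive Weibull variables with shapes in $(0,1)$. Following [12], they treat the mixing matrix as a Gaussian latent variable and estimate its mean with a Stochastic Approximation Expectation Maximization (SAEM) algorithm. Their concern is the heavy tail of the Weibull law, which slows the Markov chain down. However, this law also has a pole at the origin, which raises a statistical question. *How accurately can the mixing directions be estimated in this model, and does the estimator targeted by the algorithm reach that accuracy?*

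Rates faster than $n^{-1/2}$ are classical for locating a boundary, a pole or a cusp of a density on the line [11, 14, 16]. They are also known in regression with a parameter dependent boundary [5]. In ICA, the edges of the support can be exploited for noiseless square mixtures of bounded sources; see [13] and [3, Appendix E.2].

None of these results covers the model of [8]. It has more latent variables than sensors, so its density is an integral. As for multivariate truncated powers [6], the singularities lie on many intersecting cones, which move together with the parameter. We know of no earlier minimax rate faster than $n^{-1/2}$ for noisy or overcomplete ICA. With a noise of finite Fisher information, such a rate is impossible even if the sources are observed.

We answer both parts of the question. Our first theorem gives matching bounds on the Hellinger distance between two nearby models. The second gives the minimax rate of each direction and shows that the smoothed likelihood attains it. For instance, with three sources, two or more sensors and all shapes equal to $1/5$, the rate is $n^{-5/4}$. In general, it depends on the signs of the minors of the mixing matrix, and it can be governed by singularities of codimension two.

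## 2. Noisy ICA framework with positive sources and noise

### 2.1. The model

Let $d\ge2$ and $p\ge1$; the case $p>d$ is allowed. We observe independent copies $X^1,\dots,X^n$ of
$$X=A\beta+\varepsilon,\qquad A=(a_1,\dots,a_p)\in\mathbb R^{d\times p},\tag{1}$$
where the $N=p+d$ coordinates of $Z=(\beta,\varepsilon)$ are independent. We always assume:

**(W)** The $\varepsilon_i$ have density $z^{\eta_0-1}g_0(z)$ and the $\beta_j$ have density $z^{\eta_1-1}g_1(z)$ on $(0,\infty)$. Here $\eta_0,\eta_1\in(0,1)$, and $g_0,g_1$ are bounded and completely monotone. Both laws are known and have moments of all orders.

This covers the Weibull laws of [8] and the gamma laws of shape less than one.

Let $f_i$ and $\gamma_i\in\{\eta_0,\eta_1\}$ be the density and the shape of $Z_i$. A bounded completely monotone function $g$ is the Laplace transform of a finite measure. It is therefore non-increasing and log-convex, with $z|g'(z)|\le g(0+)$. Hence
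$$f_i(z)\lesssim z^{\gamma_i-1},\qquad |f_i'(z)/f_i(z)|\lesssim 1+1/z,\qquad f_i(z)\gtrsim z^{\gamma_i-1}\ \text{ for } z\le1.\tag{2}$$

We write $P_A$ for the law of $X$ and $q_A$ for its density, obtained by integrating out $\beta$. We set $h^2(A,A')=\int(\sqrt{q_A}-\sqrt{q_{A'}})^2$. Matrices carry the Frobenius norm.

### 2.2. Walls and ridges

We have $X=M(A)Z$, where $M(A)=[A\,|\,I_d]$ has columns $m_1(A),\dots,m_N(A)$. The indices $j\le p$ are called sources. We work near a matrix $A_*$ in general position, a property of almost every matrix:

**(G)** Any $d$ columns of $M(A_*)$ are linearly independent.

Let $T\subset\{1,\dots,N\}$ contain at least one source. We call $T$ a *wall* if $|T|=d-1$ and a *ridge* if $|T|=d-2$. The family of all walls and ridges is denoted by $\mathcal T$. We set
$$E_T(A)=\operatorname{span}\{m_i(A):i\in T\},\qquad w(T)=\sum_{i\notin T}\gamma_i .$$
A wall is *exterior* if the remaining columns of $M(A_*)$ all lie on the same side of $E_T(A_*)$, and *interior* otherwise. Define
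$$\kappa(T)=\begin{cases}2\wedge(2w(T)-1)&\text{if $T$ is an interior wall and } w(T)>1,\\ 2\wedge w(T)&\text{otherwise.}\end{cases}\tag{3}$$
When $\kappa(T)<2$, the first case corresponds to a cusp of the density, and the second to a pole or to the boundary of the support.

Let $Q_T(A)$ be the orthogonal projector onto $E_T(A)^\perp$. We put
$$\delta_T(A,A')=\max_{j\in T,\ j\le p}|Q_T(A)(a_j'-a_j)|,\qquad D(A,A')=|A'-A|^2+\sum_{T\in\mathcal T}\delta_T(A,A')^{\kappa(T)}.\tag{4}$$
For fixed $A$, $\delta_T$ is a seminorm of $A'-A$, bounded by $|A'-A|$.

Throughout, $U$ is a closed ball centred at $A_*$, whose radius may be decreased finitely many times. We take it so small that (G) holds on $U$, that $D\le1$ on $U^2$, and that $U$ is disjoint from its other images under permutations of the columns. The constants in $\lesssim$ are uniform over matrices of $U$.

For $A,A'\in U$, the projections of the $m_i(A')$, $i\in T$, onto $E_T(A)$ form a basis of that space. They differ from the $m_i(A')$ by at most $\delta_T(A,A')$. Since a projector is a smooth function of a basis,
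$$\|Q_T(A')-Q_T(A)\|\lesssim\delta_T(A,A').\tag{5}$$

The last hypothesis only serves to exclude logarithmic factors. It holds for all $(\eta_0,\eta_1)$ outside finitely many lines.

**(NR)** Every wall $S$ satisfies $w(S)\notin\{1,3/2,2\}$, and every ridge $T\subset S$ satisfies $w(T)\notin\{2,\,2w(S)-1\}$.

### 2.3. The smoothed likelihood

Let $L_n(A)=\prod_{i\le n}q_A(X^i)$. In [8], $A$ receives a Gaussian law with mean $\theta$ and variance $\sigma^2 Id$. The algorithm is designed to find a stationary point of the resulting log-likelihood, which up to a constant is
$$l(\theta)=\log\int L_n(A')\exp\Big(-\frac{|A'-\theta|^2}{2\sigma^2}\Big)dA'.\tag{6}$$
We denote by $\hat A_n$ any global maximizer of $l$. Since $l$ is invariant under permutations of the columns, we order them so that $\hat A_n$ is closest to $A_*$.

In [7], such a maximizer is analysed as an approximation of the maximum likelihood estimator. Here the latter may be meaningless.

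**Remark 2.1.** Suppose that $A_*$ has positive entries and that $(p-1)\eta_1+d\eta_0\le d-1$, which is true for large $d$. Let $A$ be any matrix with positive entries whose first column is $X^1$. Restricting the integral defining $q_A$ to $\beta_1=1-s$ and $\beta_2,\dots,\beta_p\le cs$ gives, for some $c,c'>0$,
$$q_A(X^1)\ge c'\int_0^{c}s^{d(\eta_0-1)+(p-1)\eta_1}ds=\infty .$$
The other factors of $L_n(A)$ are positive, so $L_n(A)=\infty$.

## 3. Optimal rates of estimation

We first describe the local geometry of the model.

**Theorem 3.1.** *Assume (W) and (G). If (NR) holds and $U$ is small enough, then*
$$D(A,A')\lesssim h^2(A,A')\lesssim D(A,A')\qquad\text{for all }A,A'\in U.\tag{7}$$
*Without (NR), we have $D^{1+\alpha}\lesssim h^2\lesssim D^{1-\alpha}$ for every $\alpha\in(0,1)$, with constants depending on $\alpha$.*

Thus each $E_T$ can be located to within $n^{-1/\kappa(T)}$, and a direction is recovered by intersecting such subspaces. With the convention that an empty intersection is $\mathbb R^d$, we define
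$$k_j=\min\Big\{k:\ \bigcap_{T\in\mathcal T,\ j\in T,\ \kappa(T)\le k}E_T(A_*)=\mathbb R\,a_{*j}\Big\}.\tag{8}$$
By (G), the walls containing $j$ intersect in $\mathbb Ra_{*j}$, so $0<k_j\le2$. Let $U_0$ be the ball concentric with $U$ of half its radius.

**Theorem 3.2.** *Assume (W), (G) and (NR), and let $U$ be small enough.*

*(i) There is $c>0$ such that, for $n$ large and every estimator $\tilde a$,*
$$\sup_{A\in U_0}P_A\big(\sin\angle(\tilde a,a_j)\ge c\,n^{-1/k_j}\big)\ge 1/4 .$$

*(ii) Take $\sigma=\sigma_n\ge n^{-1/2}$ in (6). If $p\ge2$, suppose also that $\sigma_n^2\log n\to0$. Then $\hat A_n$ exists with probability tending to one and, uniformly in the true value $A\in U_0$,*
$$D(A,\hat A_n)=O_P(1/n),\qquad \sin\angle(\hat a_{n,j},a_j)=O_P(n^{-1/k_j})\quad\text{for all } j\le p .$$

*Without (NR), the same statements hold for every $\alpha>0$ after multiplying the rate in (i) by $n^{-\alpha}$ and those in (ii) by $n^{\alpha}$.*

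**Remark 3.1.** A single choice such as $\sigma_n=n^{-1/4}$ is optimal for all columns and all $A_*$ satisfying (G). The lengths of the columns cannot be estimated faster than $n^{-1/2}$ under (NR), because rescaling a column moves no $E_T$.

With several sources, the variance cannot be kept fixed as it is in [8]. The cause is the label switching phenomenon known from mixture models [17].

**Proposition 3.3.** *Assume (W) and (G). Let $p\ge2$ and let $\sigma$ be fixed. There is $c>0$ such that, with $P_{A_*}$-probability tending to one, $l$ has no stationary point within distance $c$ of any column permutation of $A_*$.*

## 4. Proof of Theorem 3.1

### 4.1. Sketch of proof

The lower bound rests on the following consequence of the Cauchy–Schwarz inequality:
$$|\mathbb E_A\psi-\mathbb E_{A'}\psi|^2\le 2h^2(A,A')\big(\mathbb E_A|\psi|^2+\mathbb E_{A'}|\psi|^2\big).\tag{9}$$
Polynomials give the term $|A'-A|^2$ (Lemma 4.1). Oscillating functions localized near $E_T(A)$ give the other terms (Lemma 4.2).

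For the upper bound, we never compute $q_A$. We reproduce the change of matrix by a motion of $Z$ carried mainly by its largest coordinates, which are far from their poles. Fisher's identity expresses the observed score as a conditional expectation of the latent score, and Lemma 4.3 is a truncated version of it. Lemma 4.4 estimates this conditional expectation. The conditioning matters only at interior walls, where it improves the exponent $w$ to $2w-1$.

For $z\in(0,\infty)^N$, we write
$$\rho_T=\sum_{i\notin T}z_i,\qquad \Lambda_T=1+\sum_{i\in T}z_i,\qquad \Lambda=1+\sum_{i\le N}z_i .$$
Evaluated at $Z$, the variables $\rho_T$ and $\Lambda_T$ are independent. By (2), $\mathbb P(\rho_T\le r)\lesssim r^{w(T)}$.

### 4.2. Proof of the lower bound in Eq. (7)

**Lemma 4.1.** *For every matrix $A$, the law $P_A$ determines $A$ up to the order of its columns. If $U$ is small enough, then $|A'-A|\lesssim h(A,A')$ on $U^2$.*

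*Proof.* The density of $\beta_1$ is completely monotone. By the Goldie–Steutel theorem, every such probability density on $(0,\infty)$ is infinitely divisible [18, Chapter III]. The cumulants of $\beta_1$ of order $k\ge2$ are then moments of a non-zero Lévy measure on $(0,\infty)$. They are positive, as is the mean.

Consequently, the cumulants of $X$ determine $\sum_ja_j^{\otimes k}$ for all $k$. These tensors determine the columns up to their order.

Let $\Psi(A)=(\sum_ja_j^{\otimes k})_{1\le k\le p}$. Cumulants are polynomials in the moments, so (9) gives $|\Psi(A')-\Psi(A)|\lesssim h(A,A')$. If $V=(v_1,\dots,v_p)$ is in the kernel of the differential of $\Psi$ at $A_*$, then
$$\sum_j\langle\xi,a_{*j}\rangle^{k-1}\langle\xi,v_j\rangle=0\qquad(1\le k\le p,\ \xi\in\mathbb R^d).$$
For almost every $\xi$, this is an invertible Vandermonde system, whence $V=0$. The differential is injective, so $|A'-A|\lesssim|\Psi(A')-\Psi(A)|$ near $A_*$. □

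**Lemma 4.2.** *Let $T\in\mathcal T$ with $\kappa(T)<2$. If $U$ is small enough, then $h^2\gtrsim\delta_T^{\kappa(T)}$ on $U^2$, unless $T$ is an interior wall with $w(T)=1$. In that case, $h^2\gtrsim\delta_T/\log(e+1/\delta_T)$.*

*Proof.* Let $\varphi$ be the characteristic function of a density $z^{\gamma-1}g(z)$ as in (W). As $t\to+\infty$,
$$t^\gamma\varphi(t)=\int_0^\infty e^{\mathrm iu}u^{\gamma-1}g(u/t)\,du\ \longrightarrow\ g(0+)\Gamma(\gamma)e^{\mathrm i\pi\gamma/2}\neq0.\tag{10}$$
Indeed, dominated convergence applies on $[0,K]$. The integral over $[K,\infty)$ is $O(K^{\gamma-1})$ uniformly in $t$, because $u^{\gamma-1}g(u/t)$ decreases to zero. In particular, the characteristic function of $Z_i$ satisfies $|\varphi_i(t)|\lesssim1\wedge|t|^{-\gamma_i}$.

Suppose that the lemma fails. There is then a sequence of pairs $(A,A')\to(A_*,A_*)$ with $\delta:=\delta_T(A,A')>0$, along which $h^2$ is negligible compared with the announced bound. Put $w=w(T)<2$ and $k=d-|T|\in\{1,2\}$. Let $O$ be a $k\times d$ matrix whose rows form an orthonormal basis of $E_T(A)^\perp$.

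Along a subsequence, we have the following limits:

- For $i\notin T$, $Om_i(A)$ and $Om_i(A')$ converge to the same $b_i$. By (G), the $b_i$ are non-zero, and pairwise linearly independent if $k=2$.
- For $i\in T$, $Om_i(A)=0$ and $Om_i(A')/\delta\to e_i$, with $\max_i|e_i|=1$.

Let $Y=OX/\delta$. By (10), its characteristic functions under $A$ and $A'$ are respectively
$$\delta^w\big(\Phi(\xi)+o(1)\big)\qquad\text{and}\qquad\delta^w\Big(\Phi(\xi)\prod_{i\in T}\varphi_i(\langle\xi,e_i\rangle)+o(1)\Big).$$
This holds locally uniformly on the open set $\{\xi:\langle\xi,b_i\rangle\ne0\text{ for all }i\notin T\}$, where $\Phi$ is continuous and does not vanish. Since $|\varphi_i(t)|<1$ for $t\ne0$, the two limits differ at some point of this set. Taking for $\psi$ the Fourier transform of a small smooth bump at that point, we obtain a Schwartz function such that
$$|\mathbb E_A\psi(Y)-\mathbb E_{A'}\psi(Y)|\gtrsim\delta^w .$$

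Set $b=1$ if $T$ is an interior wall with $w>1$, and $b=w$ otherwise. We claim that, outside the exceptional case and under both laws,
$$\mathbb P(|Y|\le r)\lesssim(r\delta)^{b}\qquad(r\ge1).\tag{11}$$
If $T$ is an exterior wall, the $b_i$ have the same sign. Then $|Y|\le r$ forces $\rho_T\lesssim r\delta\Lambda_T$, which gives (11).

In the other cases, we use Esseen's inequality [9]: a random vector $W$ of $\mathbb R^k$ satisfies
$$\mathbb P(|W|\le s)\le C_k\,s^k\int_{|\xi|\le1/s}|\mathbb Ee^{\mathrm i\langle\xi,W\rangle}|\,d\xi .$$
We take $W=OX$ and $s=r\delta$. The integrand is at most a constant times $\prod_{i\notin T}(1\wedge|\langle\xi,Om_i\rangle|^{-\gamma_i})$. For $k=1$, this gives $s^{w\wedge1}$, with an extra factor $\log(e+1/\delta)$ if $w=1$. For $k=2$, polar coordinates give $s^w$. There the radial integral converges because $w<2$. The angular integral stays bounded because $\gamma_i<1$ and the $b_i$ are pairwise linearly independent.

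Since $\psi$ decays rapidly, (11) yields $\mathbb E|\psi(Y)|^2\lesssim\delta^b$ under both laws. By (9), $h^2\gtrsim\delta^{2w-b}=\delta^{\kappa(T)}$, with the announced logarithm in the exceptional case. This is a contradiction. □

### 4.3. Proof of the upper bound in Eq. (7)

Fix $A\ne A'$ in $U$. Put $V=A'-A=(v_1,\dots,v_p)$, $A_s=A+sV$ and $M_s=M(A_s)$ for $s\in[0,1]$. For a wall $S$ and a source $j\in S$, set
$$\delta_{S,j}=\sup_s|Q_S(A_s)v_j|,\qquad F_{S,j}(z)=1\wedge\frac{\delta_{S,j}\,z_j\Lambda_S}{\rho_S}.$$
If $T\subset S$, then $|Q_Sv_j|\le|Q_Tv_j|$. Applying (5) to $(A,A_s)$, we get
$$\delta_{S,j}\lesssim\delta_T(A,A')\qquad\text{whenever }T\in\mathcal T,\ j\in T\subset S.\tag{12}$$

**Lemma 4.3.** *We have*
$$h^2(A,A')\lesssim|V|^2+\sum_{S,j}\sup_s\ \mathbb E\Big[\mathbb E\big(F_{S,j}(Z)\mid M_sZ\big)^2\Big].$$

*Proof.* Let $j$ be a source and let $B\ni j$ be a set of $d$ indices. Let $c^{j,B}(s)\in\mathbb R^N$ be the vector supported on $B$ such that $M_sc^{j,B}=v_j$. Then $|c_j^{j,B}|\lesssim|V|$. Applying $Q_{B\setminus i}(A_s)$ shows that $|c^{j,B}_i|\lesssim\delta_{B\setminus i,j}$ for $i\in B\setminus j$. Define
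$$\omega_{j,B}(z)=\frac{\prod_{i\in B}z_i}{\sum_{B'\ni j,\,|B'|=d}\ \prod_{i\in B'}z_i},\qquad u_s(z)=\sum_{j\le p}z_j\sum_{B\ni j}\omega_{j,B}(z)\,c^{j,B}(s).$$
By construction, $M_su_s(z)=\partial_sM_sz$. Keeping in the denominator only the sets $B'\supset B\setminus i$, we see that $\omega_{j,B}/z_i\le1/\rho_{B\setminus i}$ for $i\in B\setminus j$. Therefore
$$\Lambda\sum_{j,B,i}\frac{z_j\,\omega_{j,B}\,|c_i^{j,B}|}{z_i}\ \lesssim\ R:=\Lambda\Big(|V|+\sum_{S,j}\frac{\delta_{S,j}z_j}{\rho_S}\Big).$$

Let $\chi=1/(1+R^2)$ and $f(z)=\prod_if_i(z_i)$. The functions $z_j$, $\omega_{j,B}$ and $\chi$ are quotients of polynomials of bounded degree with non-negative coefficients. Their logarithmic derivatives in $z_i$ are thus $O(1/z_i)$. That of $f$ is $O(\Lambda/z_i)$ by (2). Differentiating term by term gives
$$|\operatorname{div}(\chi fu_s)|+\sum_i\frac{|\chi fu_{s,i}|}{z_i}\ \lesssim\ \chi Rf\ \le\ f.\tag{13}$$
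For $\phi\in C_c^\infty(\mathbb R^d)$, an integration by parts on $(0,\infty)^N$ yields
$$\frac d{ds}\int\phi(M_sz)\,\chi f\,dz=-\int\phi(M_sz)\operatorname{div}(\chi fu_s)\,dz .$$
To see that there is no boundary term, insert $\prod_i\vartheta(\alpha\log z_i)$, with $\vartheta\in C_c^\infty(\mathbb R)$ and $\vartheta(0)=1$. Its derivative in $z_i$ is $O(\alpha/z_i)$, so (13) allows us to let $\alpha\to0$.

Write $q_s=q_{A_s}$ and $\mathbb E_x=\mathbb E(\,\cdot\mid M_sZ=x)$, and let $G_s(x)=q_s(x)\mathbb E_x\chi$. The last identity says that, almost everywhere,
$$G_t=G_0+\int_0^t\dot G_s\,ds\qquad\text{with}\qquad|\dot G_s(x)|\lesssim q_s(x)\,\mathbb E_x(\chi R).$$
Choosing the version which is absolutely continuous in $t$, we get $(\sqrt{G_1}-\sqrt{G_0})^2\le\int_0^1\dot G_s^2/G_s\,ds$, where $0/0=0$.

Put $y_s(x)=\mathbb E_x(1\wedge R)$. Both $1-\chi$ and $\chi R$ are at most $1\wedge R$. Hence
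$$(\sqrt{q_s}-\sqrt{G_s})^2\le(q_s-G_s)^2/q_s\le q_sy_s^2 .$$
We also have $\dot G_s^2/G_s\lesssim q_sy_s^2$. If $y_s\le1/2$, this follows from $G_s\ge q_s/2$. If $y_s>1/2$, it follows from $(\mathbb E_x\chi R)^2\le\mathbb E_x\chi\cdot\mathbb E_x(\chi R^2)\le\mathbb E_x\chi$.

The triangle inequality now gives $h^2\lesssim\sup_s\int q_sy_s^2$. Finally, $\Lambda=\Lambda_S+\rho_S$ and $\delta_{S,j}\le|V|$, so $1\wedge R\lesssim|V|\Lambda+\sum F_{S,j}$. Since $\mathbb E\Lambda^2<\infty$, the lemma follows. □

**Lemma 4.4.** *Under (NR), we have $\mathbb E[\mathbb E(F_{S,j}(Z)\mid M_sZ)^2]\lesssim D(A,A')$. Without (NR), the bound holds with $D^{1-\alpha}$ for every $\alpha\in(0,1)$.*

*Proof.* Hypothesis (NR) is used only through the elementary estimate
$$\int_0^1r^{a-1}\Big(1\wedge\frac\tau r\Big)^bdr\lesssim(1\wedge\tau)^{a\wedge b}\qquad(a,b>0,\ a\ne b).\tag{14}$$
For $a=b$, this holds with any smaller exponent on the right. The second statement thus follows from the proof of the first, and we assume (NR). Write $F=F_{S,j}(Z)$, $\delta=\delta_{S,j}$, $w=w(S)$ and $\rho=\rho_S$.

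*Step 1: a bound without conditioning.* Let $T\in\mathcal T$. Since $\mathbb P(\rho_T\le r)\lesssim r^{w(T)}$, an integration by parts and (14) give $\mathbb E(1\wedge\tau/\rho_T)^2\lesssim\tau^{2\wedge w(T)}$ for all $\tau>0$. By independence,
$$\mathbb E\big(1\wedge\delta\Lambda_T^2/\rho_T\big)^2\lesssim\delta^{2\wedge w(T)}.\tag{15}$$
If $S$ is exterior or $w\le1$, we conclude by Jensen's inequality, (15) with $T=S$, and (12). From now on, $S$ is interior and $w>1$.

*Step 2: coordinates adapted to the wall.* Let $(y,t)\in\mathbb R^S\times\mathbb R$ be the coordinates of $M_sZ$ in the basis formed by the $m_i(A_s)$, $i\in S$, and a unit normal to $E_S(A_s)$. With $\zeta=(Z_i)_{i\notin S}\in\mathbb R^{p+1}$, we have
$$y=Z_S+L\zeta,\qquad t=\langle b,\zeta\rangle .$$
Here $\|L\|\lesssim1$, the $|b_i|$ are bounded above and below, and the $b_i$ take both signs.

Let $H_r$ be the density of the measure $\mathbb P(\langle b,\zeta\rangle\in\cdot\,,\ \rho\le r)$. For $r\le1$ and some $c_2>0$,
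$$\|H_r\|_{L^2}\lesssim r^{w-1/2},\qquad H_r(t)\gtrsim r^{w-1}\ \text{ for }|t|\le c_2r.\tag{16}$$
For the first bound, $H_r$ is dominated by a convolution of rescaled functions $z^{\gamma_i-1}\mathbf 1_{(0,r]}(z)$. Apply Young's inequality with the exponents $s_i$ given by $1-1/s_i=\gamma_i/(2w)$. The corresponding norms are finite and of order $r^{\gamma_i-\gamma_i/(2w)}$.

For the second bound, the density of $\zeta$ is at least of order $r^{w-p-1}$ on the simplex $\{\rho\le r\}$. As the $b_i$ take both signs, the section $\langle b,\zeta\rangle=t$ of this simplex has volume at least of order $r^p$ when $|t|\le c_2r$.

For $y\in(0,\infty)^S$, set
$$\mu(y)=1\wedge\min_iy_i,\qquad\tau(y)=\delta y_j\Lambda_S(y),\qquad f_S(y)=\prod_{i\in S}f_i(y_i).$$
Choose $c_1\le1$ such that $\rho\le c_1\mu(y)$ implies $|L\zeta|_\infty\le\mu(y)/2$. In that case, by (2), the values of $\mu$, $\tau$ and $f_S$ at $y\pm L\zeta$ are comparable to their values at $y$. By (16), the density $q$ of $(y,t)$ therefore satisfies
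$$q(y,t)\gtrsim f_S(y)H_{c_1\mu(y)}(t)\gtrsim f_S(y)\mu(y)^{w-1}\qquad\text{for }|t|\le c_1c_2\mu(y).\tag{17}$$
We split $F$ according to the event $\Omega=\{\rho\le c\mu(Z_S)\}$, where $c\le c_1$ is a small constant.

*Step 3: outside $\Omega$.* If $\rho>c$ or $\rho>cZ_j$, then $F\lesssim\delta\Lambda_S^2$. Otherwise $\rho>cZ_i$ for some $i\in S\setminus j$. Then $T=S\setminus i$ is a ridge containing $j$, and $\rho_T=\rho+Z_i\lesssim\rho$. Since $\Lambda_S=\Lambda_T+Z_i$,
$$F\lesssim\big(1\wedge\delta\Lambda_T^2/\rho_T\big)+\delta Z_j .$$
By (15) and (12), $\mathbb E(F^2\mathbf 1_{\Omega^c})\lesssim D(A,A')$. Jensen's inequality handles the conditioning.

*Step 4: on $\Omega$.* For $c$ small enough, $\Omega$ implies that $y$ has positive coordinates, that $\rho\le\mu(y)/2$ and that $|t|\le c_1c_2\mu(y)$. Moreover, $\tau$ and $f_S$ take comparable values at $Z_S$ and at $y$. Considering $r\in[\rho,2\rho]$, we obtain
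$$F\mathbf 1_\Omega\lesssim\int_0^{\mu(y)}\Big(1\wedge\frac{\tau(y)}r\Big)\mathbf 1_{\rho\le r}\,\frac{dr}r .$$
The density $\tilde q$ of the measure $\mathbb E[F\mathbf 1_\Omega;(y,t)\in\cdot\,]$ is thus supported where (17) holds, and
$$\tilde q(y,t)\lesssim f_S(y)\int_0^{\mu}\Big(1\wedge\frac\tau r\Big)H_r(t)\,\frac{dr}r .$$
Minkowski's inequality in $L^2(dt)$, followed by (16) and (14), gives
$$\begin{aligned}\mathbb E\big[\mathbb E(F\mathbf 1_\Omega\mid M_sZ)^2\big]=\iint\frac{\tilde q^2}{q}&\lesssim\int f_S\,\mu^{1-w}\Big(\int_0^\mu r^{w-3/2}\Big(1\wedge\frac\tau r\Big)dr\Big)^2dy\\&\lesssim\int f_S\,\mu^w\Big(1\wedge\frac\tau\mu\Big)^{\kappa(S)}dy .\end{aligned}$$

Where $\mu=1$ or $\mu=y_j$, we have $\tau/\mu\le\delta\Lambda_S^2$, and the contribution is $O(\delta^{\kappa(S)})$.

Where $\mu=y_i$ with $i\ne j$, put $T=S\setminus i$. Then $\tau\le2\delta\Lambda_T^2$ and $w+\gamma_i=w(T)$. Integrating first in $y_i$ with (2) and (14), we find a contribution $O(\delta^{\kappa(S)\wedge\kappa(T)})$. By (12), all these terms are $O(D(A,A'))$. □

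### 4.4. End of the proof

Lemmas 4.3 and 4.4 give the upper bounds. The terms of $D$ with $\kappa(T)=2$ are at most $|A'-A|^2$, so Lemmas 4.1 and 4.2 give the lower bounds. □

## 5. Proofs of Theorem 3.2 and Proposition 3.3

### 5.1. The minimax lower bound

By (8), there is a unit vector $v\perp a_{*j}$ which belongs to every $E_T(A_*)$ with $j\in T$ and $\kappa(T)<k_j$. Let $A_t$ be obtained from $A_*$ by adding $tv$ to its $j$-th column. Then $D(A_*,A_t)\lesssim t^{k_j}$, while that column turns by an angle of order $t$.

Take $t=c\,n^{-1/k_j}$ with $c$ small, or $t=n^{-1/k_j-\alpha}$ without (NR). By Theorem 3.1, the total variation distance between the laws of the two samples is at most $\sqrt n\,h(A_*,A_t)\le1/2$ for $n$ large. Every test between them errs with probability at least $1/4$ under one of the two laws. This proves (i).

### 5.2. Concentration of the normalized likelihood

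Let $A\in U_0$ be the true value; all bounds below are uniform in $A$. Put $r_n(A')=L_n(A')/L_n(A)$, and let $\Pi_n$ be the probability measure with density proportional to $r_n$. Let $\tilde U$ be the union of the $p!$ permuted copies of $U$.

We follow the classical scheme of [10, 11], with the square root argument of [20].

**Lemma 5.1.** *Let $B$ be a Borel set of matrices of finite volume. If $\int\sqrt{q_Aq}\le\lambda$ for every mixture $q$ of the $q_{A'}$, $A'\in B$, then*
$$\mathbb E_A\Big(\int_Br_n\Big)^{1/2}\le\operatorname{vol}(B)^{1/2}\lambda^n .$$
*If $A'\in B$ and the Hellinger diameter of $B$ is at most $h(A,A')/2$, we can take $\lambda=1-h^2(A,A')/8$.*

*Proof.* We have $\int_Br_{k+1}=(\int_Br_k)\,q(X^{k+1})/q_A(X^{k+1})$, where $q$ is a mixture determined by $X^1,\dots,X^k$. The first claim follows by successive conditioning. The second holds because Hellinger balls are convex. □

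**Lemma 5.2.** *Under (NR), $\Pi_n$ is well defined with probability tending to one. For some $c>0$ and all $m>0$,*
$$\int_{\tilde U^c}(1+|A'|)\,\Pi_n(dA')=O_P(e^{-cn}),\qquad\int_U\big(nD(A,A')\big)^m\,\Pi_n(dA')=O_P(1).\tag{18}$$

*Proof.* Consider the symmetric convex bodies
$$K(r)=\{V:\ |V|^2\le r,\ \ \delta_T(A,A+V)^{\kappa(T)}\le r\ \text{ for all }T\in\mathcal T\}.$$
With $\kappa_0=\min_T\kappa(T)$, we have $K(\lambda r)\subset\lambda^{1/\kappa_0}K(r)$ for $\lambda\ge1$. In particular, $v_n:=\operatorname{vol}K(1/n)\gtrsim n^{-dp/\kappa_0}$.

*The normalizing constant.* Fix $\alpha>0$. If $c$ is small and $A'\in A+K(c/n)$, Theorem 3.1 shows that the laws of the two samples are within $\alpha$ in total variation. Hence $P_A(r_n(A')<1/2)\le2\alpha$. By Markov's inequality, with probability at least $1-4\alpha$, we have $r_n\ge1/2$ on half of $A+K(c/n)$. Thus
$$v_n\Big/\int r_n=O_P(1).\tag{19}$$

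*Inside $U$.* Let $1/n\le r\le1$, and let $c_0\in(0,1)$ be a small constant. The shell $\{A'\in U:r<D(A,A')\le2r\}$ lies in $A+K(2r)$. It is covered by a number of translates of $K(c_0r)$ that is bounded independently of $r$. If $A'$ and $A''$ belong to the shell and to the same translate, (5) gives
$$\delta_T(A',A'')\lesssim(c_0r)^{1/\kappa(T)}+r^{1/\kappa(T)}(c_0r)^{1/2}.$$
Hence $D(A',A'')\lesssim c_0^{\kappa_0/2}r$. For $c_0$ small, Theorem 3.1 allows us to apply Lemma 5.1 to each piece, and
$$\mathbb E_A\Big(\int_{\text{shell}}r_n\Big)^{1/2}\lesssim\big(v_n(nr)^{dp/\kappa_0}\big)^{1/2}e^{-cnr}.$$
Moreover, $\mathbb E_A\int_{\{D\le1/n\}}r_n\le v_n$. Summing over $r=2^k/n$, we get
$$\mathbb E_A\Big(\int_U(1+nD)^mr_n\Big)^{1/2}\lesssim v_n^{1/2}.\tag{20}$$

*Outside $\tilde U$.* Suppose that $2^k\le|A'|<2^{k+1}$. Some entry of $A'$ is then of order $2^k$. Conditioning on all variables except the corresponding source gives $P_{A'}(|X|\le2^{k/2})\lesssim2^{-k\eta_1/2}$. On the other hand, $P_A(|X|>2^{k/2})\lesssim2^{-k/2}$. By the Cauchy–Schwarz inequality, Lemma 5.1 applies to this annulus with $\lambda=C2^{-k\eta_1/4}$. We use this for all $k\ge k_0$, where $k_0$ is a large constant.

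The map $A'\mapsto P_{A'}$ is continuous in total variation because $\varepsilon$ has a density. By Lemma 4.1 and compactness, $h(A,\cdot)$ is bounded below on $\{|A'|\le2^{k_0}\}\setminus\tilde U$. We cut this set into finitely many pieces of small Hellinger diameter and apply Lemma 5.1 to each. Summing over all pieces and annuli gives, for $n$ large,
$$\mathbb E_A\Big(\int_{\tilde U^c}(1+|A'|)\,r_n\Big)^{1/2}\lesssim e^{-cn}.\tag{21}$$
Since $r_n$ is invariant under permutations of the columns, (19)–(21) prove the lemma. □

### 5.3. The maximizer of the smoothed likelihood

Up to a constant factor, $e^{l}$ is equal to
$$J(\theta)=\int e^{-|A'-\theta|^2/2\sigma_n^2}\,\Pi_n(dA').$$
This function is smooth, positive and vanishes at infinity, so $\hat A_n$ exists.

By (18) and symmetry, $\Pi_n(U)\to1/p!$ in probability. Moreover, $|A'-A|^2/\sigma_n^2\le nD(A,A')$. Jensen's inequality and (18) then give $1/J(\hat A_n)\le1/J(A)=O_P(1)$. The equation $\nabla J(\hat A_n)=0$ reads
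$$\hat A_n-A=\int(A'-A)\,\hat\Pi(dA'),\qquad\hat\Pi(dA')=\frac{e^{-|A'-\hat A_n|^2/2\sigma_n^2}}{J(\hat A_n)}\,\Pi_n(dA').\tag{22}$$

If $p\ge2$, then $\sigma_n\to0$ and $\Pi_n$ concentrates on the permutations of $A$. Thus $J=o_P(1)$ uniformly outside any fixed neighbourhood of these permutations. With our ordering of the columns, $|\hat A_n-A|=o_P(1)$. With probability tending to one, the Gaussian factor in (22) is then at most $e^{-c/\sigma_n^2}$ on $\tilde U\setminus U$, which is smaller than any power of $1/n$. If $p=1$, that set is empty.

In both cases, $U^c$ contributes $O_P(n^{-m})$ to (22) for every $m$. Since $\delta_T(A,\cdot)$ is a seminorm of the increment, (18) gives
$$\delta_T(A,\hat A_n)\le\frac1{J(\hat A_n)}\int_UD(A,A')^{1/\kappa(T)}\,\Pi_n(dA')+O_P(n^{-m})=O_P(n^{-1/\kappa(T)}).$$
In the same way, $|\hat A_n-A|=O_P(n^{-1/2})$. This proves that $D(A,\hat A_n)=O_P(1/n)$.

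Consider now the map $v\mapsto(Q_T(A)v)_T$, where $T$ ranges over the sets of $\mathcal T$ with $j\in T$ and $\kappa(T)\le k_j$. It vanishes on $a_j$, and it has rank $d-1$ at $A=A_*$. Its $(d-1)$-th singular value is therefore bounded below on $U$ if $U$ is small. It follows that $\operatorname{dist}(\hat a_{n,j},\mathbb Ra_j)=O_P(n^{-1/k_j})$, which proves (ii) under (NR).

Without (NR), the bound (21) is unchanged. Fix $\alpha\in(0,1)$, and take $C$ so large that the parts of $U$ contained in cubes of side $n^{-C}$ have Hellinger diameter $o(n^{-1/2})$.

The argument leading to (19) shows that the integral of $r_n$ over the cube centred at $A$ is at least $n^{-Cdp}/4$ with probability tending to one. As $\int r_n=O_P(1)$, we get $1/J(A)=O_P(n^{Cdp})$.

On $\{A'\in U:D(A,A')>n^{\alpha-1}\}$, Theorem 3.1 gives $h^2\gtrsim n^{\alpha/2-1}$. We cover this set by polynomially many cubes. By Lemma 5.1, its $\Pi_n$-mass is $O_P(n^{-m})$ for every $m$.

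The reasoning following (22) still applies, because every discarded term is smaller than any power of $1/n$, while $1/J(A)$ is polynomially bounded. Since $\hat\Pi$ is a probability measure, it gives $D(A,\hat A_n)=O_P(n^{\alpha-1})$. As $\alpha$ is arbitrary, Theorem 3.2 is proved. □

### 5.4. The case of a fixed variance

With or without (NR), we have shown that under $P_{A_*}$ the measure $\Pi_n$ converges weakly, in probability, to the uniform law on the column permutations $A_*^\pi$. For fixed $\sigma$, $\nabla J$ thus converges uniformly to the gradient of $J_\infty(\theta)=\frac1{p!}\sum_\pi e^{-|A_*^\pi-\theta|^2/2\sigma^2}$. Since $|A_*^\pi|=|A_*|$,
$$\langle\nabla J_\infty(A_*),A_*\rangle=-\frac1{2\sigma^2p!}\sum_\pi|A_*^\pi-A_*|^2\,e^{-|A_*^\pi-A_*|^2/2\sigma^2}<0 .$$
Hence $|\nabla J_\infty|$ is bounded below near $A_*$ and, by symmetry, near each $A_*^\pi$. This proves Proposition 3.3. □

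## 6. Examples: explicit values of the exponent

### 6.1. One source

**Corollary 6.1.** *Let $p=1$. If $a_{*1}$ has entries of both signs, then $k_1=2\eta_0$. Otherwise,*
$$k_1=\begin{cases}2\eta_0&\text{if }\eta_0\le1/2,\\4\eta_0-1&\text{if }1/2\le\eta_0\le3/4,\\2&\text{if }\eta_0\ge3/4.\end{cases}$$

*Proof.* Write $a_{*1}=(x_1,\dots,x_d)$. A wall omits two axes $i$ and $k$. It has $w=2\eta_0$ and equation $v_i/x_i=v_k/x_k$, and it is exterior exactly when $x_ix_k<0$. If both signs occur, the exterior walls already intersect in $\mathbb Ra_{*1}$. Otherwise all walls are interior. Ridges have $w=3\eta_0>\max(2\eta_0,4\eta_0-1)$, so they do not lower $k_1$. □

### 6.2. Several sources

**Corollary 6.2.** *Let $p\ge2$, $m=p\wedge d$ and*
$$w_*=\min\{(p-1)\eta_1+2\eta_0,\ (p-m+1)\eta_1+m\eta_0\}.$$
*Then $2\wedge w_*\le k_j\le\max(w_*,2w_*-1)$ for every $j$. In particular, for every $A_*$ satisfying (G), we have $k_j=w_*$ if $w_*\le1$, $k_j<2$ if $w_*<3/2$, and $k_j=2$ if $w_*\ge2$.*

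*Proof.* A wall with $k$ sources has $w=(p-k)\eta_1+(k+1)\eta_0$. The minimum of this quantity over $1\le k\le m-1$ is $w_*$.

Fix such a $k$. Consider a basis made of $k+1$ source columns, including $a_{*j}$, and $d-k-1$ axes. Removing in turn each source other than $j$ gives walls with $k$ sources. Their intersection is the span of $a_{*j}$ and the chosen axes. Letting these axes vary among $d-1$ fixed ones reduces the intersection to $\mathbb Ra_{*j}$. This gives the upper bound.

Conversely, suppose that $\kappa(T)<2\wedge w_*$, so that $w(T)<w_*$. If $T$ is a ridge, add an axis to it, which lowers $w$. The resulting wall must contain at least $m$ sources, hence all of them. Thus $E_T(A_*)$ contains every column of $A_*$, and such subspaces cannot intersect in a line. □

### 6.3. A rate governed by ridges

**Corollary 6.3.** *Let $d\ge3$, $p\ge3$ and $\eta_0=\eta_1=\eta$. Suppose that one column of $A_*$ has only negative entries. Then, for every $j$,*
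$$k_j=\begin{cases}(p+1)\eta&\text{if }\eta\le\frac1{p+1},\\2(p+1)\eta-1&\text{if }\frac1{p+1}\le\eta\le\frac1p,\\(p+2)\eta&\text{if }\frac1p\le\eta\le\frac2{p+2},\\2&\text{if }\eta\ge\frac2{p+2}.\end{cases}$$

*Proof.* The columns of $M(A_*)$ positively span $\mathbb R^d$, so every wall is interior. Walls have $w=(p+1)\eta$ and ridges have $w=(p+2)\eta$. By (G), the walls containing $j$ intersect in $\mathbb Ra_{*j}$, and so do the ridges containing $j$. Hence $k_j$ is the smaller of the two values of $\kappa$. □

In this example the observations have full support, so the fast rates owe nothing to a boundary. The four regimes are governed respectively by poles along walls, cusps along walls, poles along ridges, and the regular part of the model.

## 7. Conclusion

The positive Weibull noise of [8] makes ICA a non-regular problem. We determined its local Hellinger geometry and the minimax rate of every mixing direction. The Gaussian smoothing, introduced to obtain an exponential family, also turns a possibly infinite likelihood into a rate optimal procedure. With several sources, this requires the smoothing variance to depend on the sample size.

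Our results concern known source and noise laws, and the global maximizer of (6). They do not use the convergence theorem of [8], and they do not say whether the algorithm selects that maximizer. We have not determined the exact logarithmic factors when (NR) fails, nor the rates at matrices that are not in general position.

## References

[1] Allassonnière, S. and Younes, L. (2012). A stochastic algorithm for probabilistic independent component analysis. *Ann. Appl. Stat.* **6** 125–160.

[2] Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[3] Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z. and Calhoun, V. D. (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.

[4] Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* **34** 2825–2855.

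[5] Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* **72** 1445–1480.

[6] de Boor, C., Höllig, K. and Riemenschneider, S. (1993). *Box Splines*. Springer.

[7] Debavelaere, V. and Allassonnière, S. (2021). On the curved exponential family in the Stochastic Approximation Expectation Maximization algorithm. *ESAIM Probab. Stat.* **25** 408–432.

[8] Debavelaere, V., Durrleman, S. and Allassonnière, S. (2021). On the convergence of stochastic approximations under a subgeometric ergodic Markov dynamic. *Electron. J. Stat.* **15**.

[9] Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* **5** 210–216.

[10] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

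[11] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

[12] Kuhn, E. and Lavielle, M. (2005). Maximum likelihood estimation in nonlinear mixed effects models. *Comput. Statist. Data Anal.* **49** 1020–1038.

[13] Pham, D.-T. (2000). Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Trans. Signal Process.* **48** 363–375.

[14] Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* **39** 76–87.

[15] Samarov, A. and Tsybakov, A. (2004). Nonparametric independent component analysis. *Bernoulli* **10** 565–582.

[16] Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* **72** 67–90.

[17] Stephens, M. (2000). Dealing with label switching in mixture models. *J. R. Stat. Soc. Ser. B* **62** 795–809.

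[18] Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

[19] Voss, J., Rademacher, L. and Belkin, M. (2013). Fast algorithms for Gaussian noise invariant independent component analysis. *Advances in Neural Information Processing Systems* **26**.

[20] Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.
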